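# Optimal Rates for Blind Extraction of Singularly Mixed Light-Tailed Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many observations are needed for blind extraction when the mixing matrix, the number of sources, and the Gaussian noise covariance are arbitrary and unknown. The task is to find, within angle $\varepsilon$, the optimal linear filter of every source that can be extracted with squared correlation at least $\tau$, and to return no spurious filter. First, the sources are assumed to have a known common law whose moment generating function is entire and has a zero. For $n$ sensors, small $\varepsilon$, and fixed $\tau$ with $1/\tau$ not an integer, the minimax sample size is shown to be of order $n\varepsilon^{-2\min(L,2)}+\varepsilon^{-2L}\log n$, where $L=\lfloor1/\tau\rfloor$. Next, unknown and different sub-Gaussian laws are allowed, with a bound on the smallest zero of each wanted source. An algorithm with cost $C(n/\varepsilon)^{O(1/\tau)}$ is given, where $C$ does not depend on $n$ or $\varepsilon$. Finally, an exponent of $n$ of order $1/\tau$ is proved necessary for statistical query algorithms in this second case.**

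***Index Terms*—Blind extraction, extractability, minimax rate, moment generating function, singular matrix, statistical query.**

## I. INTRODUCTION

Blind extraction aims to recover individual source signals from sensor outputs when the channel is unknown. In communications and array processing, the sources may outnumber the sensors or arrive from almost the same direction. The mixing matrix then has no stable left inverse. Some sources are lost, while others can still be recovered well.

Consider $N$ independent observations of

$$x=As+\nu=\sum_{j=1}^m a_js_j+\nu\in\mathbb R^n \tag{1}$$

where the sources $s_j$ are independent with zero mean and unit variance, and $\nu$ is independent centered Gaussian noise, possibly zero. The matrix $A$, the number $m$, and the noise covariance are unknown and unrestricted.

Li, Wang, and Zurada [1] studied the noiseless singular case. They showed that their network can extract a source exactly if and only if deleting some column of $A$ lowers its rank. They analyzed the local stability of a learning rule and drew attention to spurious solutions.

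Their rank condition has a natural quantitative form. Let $\Sigma=E[xx^T]$, let $\Sigma^+$ be its pseudoinverse, and set

$$w_j=\Sigma^+a_j,\qquad \tau_j=a_j^T\Sigma^+a_j. \tag{2}$$

Define the angle between two filters by $\cos\angle(w,w')=|\mathrm{corr}(w^Tx,w'^Tx)|$. Then

$$\mathrm{corr}(w^Tx,s_j)^2=\tau_j\cos^2\angle(w,w_j).$$

Thus the Wiener filter $w_j$ is the best linear extractor of $s_j$, and its signal-to-interference-plus-noise ratio (SINR) is $\tau_j/(1-\tau_j)$. Without noise, $\tau_j=1$ is exactly the rank condition of [1] for column $j$. This paper asks what it costs to attain these filters without knowing $A$. Two source models are considered, with $M_j(z)=E[e^{zs_j}]$.

*Condition A:* All sources have the same known law $F$, whose moment generating function is entire and has a complex zero. Every source is then called *detectable*.

*Condition B:* The laws are unknown and may differ. For known $K,r_0\ge1$, all sources satisfy $M_j(r)\le e^{K^2r^2/2}$ for real $r$. A source is called *detectable* if $M_j$ has a zero of modulus at most $r_0$.

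By the theorems of Hadamard and Marcinkiewicz [16], Condition A admits every non-Gaussian law with $E[e^{|s|^p}]<\infty$ for some $p>1$. Under Condition B, a fourth cumulant of modulus at least $36K^2/r_0^2$ ensures detectability (see Section V).

A finite list of filters is a *$(\tau,\varepsilon)$-extraction* if

1. for each detectable source with $\tau_j\ge\tau$, some entry is within angle $\varepsilon$ of $w_j$;
2. each entry is within angle $\varepsilon$ of some nonzero $w_j$.

Let $N^*(n,\tau,\varepsilon)$ be the least sample size with which an estimator returns such a list, with probability at least $0.9$, for every mixture satisfying the given condition.

Identifiability of mixtures with more sources than sensors is treated in [2], [3]. Fourier PCA [4] has finite-sample guarantees, which depend on $m$ and on the smallest singular value of a Khatri–Rao power of $A$. The tensor method of [5, Th. 1.6] needs no separation between its unit-length components, but the exponent of its running time grows with $1/\varepsilon$. Recovering the whole matrix can require exponentially many samples in low dimension [6]. For matrices of full column rank, SINR-optimal recovery in Gaussian noise is obtained in [7], and minimax rates for the square noiseless model in [8].

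The main result of this paper is that, under Condition A, for fixed $\tau$ with $1/\tau$ not an integer and for small $\varepsilon$,

$$N^*(n,\tau,\varepsilon)\asymp \frac{n}{\varepsilon^{2\min(L,2)}}+\frac{\log n}{\varepsilon^{2L}},\qquad L=\lfloor 1/\tau\rfloor. \tag{3}$$

Neither the number of sources nor a condition number appears, and the exponents are the same for all admissible $F$. For fixed $n$, the best uniform accuracy is of order $N^{-1/2}$ above 0 dB. Its exponent drops each time the required SINR crosses $1,1/2,1/3,\ldots$. Under Condition B, we determine the exponents of $1/\varepsilon$ and $n$ up to constant factors as $\tau\to0$, the latter for statistical query algorithms.

The method uses the complex zeros of the moment generating function. The closest use of zeros known to us is by Xiao *et al.* [9]. They note that real zeros of the characteristic function lie on hyperplanes normal to the columns, and use them to locate a labeled target in a restricted search region. Other ingredients have the following origins.

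- Derivatives of the log characteristic function away from the origin appear in [10], [4].
- Computing power sums of zeros by contour integration goes back to [11].
- Moment matching and reduction to a small subspace follow work on finite mixtures [12], [13]. The exponent $1/(2L)$ is known for deconvolution of $L$ equally weighted atoms [14].
- Random tensor contraction is used in [5], and the hidden-direction lower-bound argument is from [15].

The new step is a stable reduction of an arbitrary mixture (1) to problems with at most $L$ equally weighted atoms, in which all other sources cancel exactly.

Section II derives this reduction, and Section III turns it into an algorithm. Section IV proves (3). Section V treats computation. Two examples follow in Section VI, and Section VII concludes the paper.

## II. SINGLE-DIRECTION ANALYSIS

Below, $c$ and $C$ denote positive constants depending only on $\tau$, on $F$ or $(K,r_0)$, and on fixed thresholds. They never depend on $n$, $m$, $A$, the noise, or the accuracy. Each stage of an algorithm uses fresh samples.

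*Lemma 1:* Let $0<\delta<1/8$. From $Cn\delta^{-2}$ samples one can find, with probability $0.99$, a linear map that is one-to-one on the range of $\Sigma$ and after which

$$(1-4\delta)I\preceq\Sigma\preceq I. \tag{4}$$

With $Cn^2\delta^{-2}$ samples, this can be done in polynomial time.

*Proof:* Independence gives $E[(w^Tx)^4]\le C(w^T\Sigma w)^2$. Divide the data into $Cn$ blocks of size $C\delta^{-2}$, with second-moment matrices $\Sigma_b$. For each $w$, the event

$$|w^T(\Sigma_b-\Sigma)w|>\delta\, w^T\Sigma w$$

has probability at most $1/8$. These events are defined by two quadratic inequalities in the parameter $w$, so their class has VC dimension $O(n)$ [17]. For a class of VC dimension $d$, frequencies in $q$ trials have expected uniform error $O(\sqrt{d/q})$ [18]. Hence, with probability $0.99$,

$$|\mathrm{median}_b(w^T\Sigma_bw)-w^T\Sigma w|\le\delta\, w^T\Sigma w\quad\text{for all }w.$$

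Choose any positive semidefinite $\hat\Sigma$ with the same property. The two quadratic forms agree within a factor $(1+\delta)/(1-\delta)$, so the matrices have the same range. A multiple of $\hat\Sigma^{-1/2}$ on this range gives (4).

For the last assertion, use the sample second-moment matrix. Its relative error has expected squared Frobenius norm at most $Cn^2/N$. ∎

This map preserves $\tau_j$ and the angles between filters, and it cannot increase the dimension. Under (4), $|a_j|^2\ge(1-4\delta)\tau_j$, and $\angle(w,w_j)$ differs by $O(\delta)$ from the Euclidean angle between the lines of $w$ and $a_j$. With $\delta=c\varepsilon$, it therefore suffices to estimate column directions.

In the rest of this section and in Section III, assume $\Sigma\preceq I$. Then

$$\sum_j(a_j^Tu)^2\le1\quad(|u|=1),\qquad \sum_j|a_j|^2\le n. \tag{5}$$

Under either condition, $\log M_j(r)\le C_Rr^2$ for real $|r|\le R$, where we take $C_R\ge1/2$. Consequently the entire function $M(t)=E[e^{t^Tx}]$ satisfies

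$$|M(t)|\le e^{C_RR^2},\qquad t\in\mathbb C^n,\ |t|\le R. \tag{6}$$

Let $Z_j(r)$ count the zeros of $M_j$ in $|z|<r$, with multiplicity. Under Condition B, Jensen's formula on the circle of radius $2r$ gives

$$Z_j(r)\le3K^2r^2. \tag{7}$$

Fix a real unit vector $u$. When $a_j^Tu\ne0$, write $p_j=a_j/(a_j^Tu)$. Sums involving $p_j$ omit the other indices.

*Lemma 2:* Suppose that $M(\zeta u)\neq0$ on $|\zeta|=\rho$. For every $v\in\mathbb R^n$ and $k\ge1$,

$$\frac{(-1)^{k-1}}{2\pi i\,(k-1)!}\oint_{|\zeta|=\rho}\zeta^{k-1}(\partial_v^k\log M)(\zeta u)\,d\zeta
=\sum_jZ_j(\rho|a_j^Tu|)\,(p_j^Tv)^k. \tag{8}$$

*Proof:* By independence, the derivative in (8) equals

$$\sum_j(a_j^Tv)^k(\log M_j)^{(k)}(\zeta a_j^Tu)$$

plus a polynomial in $\zeta$ due to the noise. Terms with $a_j^Tu=0$ are constant. A zero $z$ of $M_j$ with multiplicity $d$ produces the principal part

$$\frac{d\,(-1)^{k-1}(k-1)!\,(p_j^Tv)^k}{(\zeta-\zeta_0)^k},\qquad \zeta_0=\frac z{a_j^Tu}.$$

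The residue of $\zeta^{k-1}(\zeta-\zeta_0)^{-k}$ is one. Summing the residues gives (8). ∎

Weak sources have no zero inside the circle. They contribute nothing to (8), however numerous they are.

Fix $0<\theta_1<\theta_2<1$. For a threshold $\theta\in[\theta_1,\theta_2]$, define integer weights and a constant $D$ by

$$\begin{aligned}
\omega_j&=\mathbf 1\{|a_j^Tu|>\theta\},&D&=1&&\text{under Condition A},\\
\omega_j&=Z_j(r_0|a_j^Tu|/\theta),&D&=3K^2r_0^2&&\text{under Condition B}.
\end{aligned}$$

Every detectable source with $|a_j^Tu|>\theta_2$ has $\omega_j\ge1$. Also $\omega_j\le D(a_j^Tu)^2/\theta_1^2$. Put $B=\sqrt D/\theta_1$ and $\ell=\lfloor B^2\rfloor$. From (5),

$$\sum_j\omega_j\le\ell,\qquad\text{and}\qquad |a_j|\ge1/B,\quad 1\le|p_j|\le B\quad\text{if }\omega_j\ge1. \tag{9}$$

The quantities to be estimated are the power sums

$$S_k(u,v)=\sum_j\omega_j(p_j^Tv)^k,\qquad1\le k\le\ell.$$

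*Lemma 3:* Let $P$ pairs $(u,v)$ of unit vectors be given, and let $0<\delta<1$. From $C\delta^{-2}\log(2P)$ samples one can, with probability $0.99$, select a threshold $\theta(u)$ for each $u$ and estimate all the $S_k(u,v)$ within $\delta$. The time is polynomial in $n$, $P$, and $1/\delta$. Thresholds from a successful earlier application may be reused.

*Proof:* We first express $S_k$ through (8). Under Condition A, write $Z=Z_j$ and $H(y)=\mathbf 1\{y>1\}$. Let $r_1<r_2<\cdots$ be the moduli of the zeros, with total multiplicities $d_1,d_2,\ldots$. Then

$$Z(r_1y)=d_1[(I+W)H](y),\qquad (Wf)(y)=\sum_{i\ge2}\frac{d_i}{d_1}f(r_1y/r_i).$$

Consider functions on $[0,1/\theta_1]$ that vanish on $[0,1]$. On these functions the sum defining $W$ is finite. Moreover $W$ is nilpotent, since each application moves the support to the right by a factor of at least $r_2/r_1$. Inverting $I+W$ by a finite geometric series gives

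$$H(y)=\sum_{l}c_lZ(b_ly),\qquad0\le y\le1/\theta_1, \tag{10}$$

with finitely many known constants $c_l$ and $b_l>0$. Hence $S_k$ is the combination, with coefficients $c_l$, of the expressions (8) at radii $b_l/\theta$. Under Condition B the same holds with the single radius $r_0/\theta$.

Next, there is $c_0>0$ such that every mixture and every $u$ admit a threshold for which $|M(\zeta u)|\ge4c_0$ on all these circles. Otherwise, take a sequence of functions $M(\zeta u)$ for which the best lower bound tends to zero. By (6) and Montel's theorem, a subsequence converges locally uniformly to an entire function equal to one at the origin. The limit has finitely many zeros in each disk, so some threshold avoids them all. This is a contradiction. By equicontinuity, a fixed finite grid of thresholds always contains one with lower bound $3c_0$.

Finally, let

$$\mu_i(\zeta)=E[(v^Tx)^ie^{\zeta u^Tx}],\qquad0\le i\le\ell,$$

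and let $R$ exceed all the radii. By (6), the variables in these expectations have bounded variance for $|\zeta|\le2R$. Cauchy's formula shows that averages over a block of size $b$ have expected maximal error at most $C/\sqrt b$ on $|\zeta|\le R$.

Take $C\log(2P)$ blocks of size $C\delta'^{-2}$, and take medians of the real and imaginary parts. By the inequalities of Markov and Hoeffding, all resulting estimates $\hat\mu_i$ have uniform error at most $\delta'$ with probability $0.99$.

Place nodes with spacing at most $\delta'$ on the circles. Select the first grid threshold for which $|\hat\mu_0|\ge2c_0$ at all nodes. For small $\delta'$, such a threshold exists, and $|\mu_0|\ge c_0$ on its circles. This property concerns the true law only, so the threshold can be reused.

The derivative in (8) is a fixed polynomial in the ratios $\mu_i/\mu_0$. On these circles it is thus Lipschitz in the $\mu_i$ and in $\zeta$, with bounded constants. The estimated Riemann sums have error at most $C\delta'$. Take $\delta'=c\delta$. ∎

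## III. EXTRACTION ALGORITHM

The algorithm takes a finite set $U$ of initial unit vectors and an accuracy $\varepsilon$. Angles in this section are Euclidean angles between lines. Set $\eta=c\varepsilon$, with $c$ small. Steps 1–3 are carried out for all $u\in U$ on shared batches of data.

*Step 1:* Using a first batch, select $\theta(u)$ and find the integer $q=\sum_j\omega_j=S_1(u,u)$ by rounding. Discard $u$ if $q=0$. If $\ell=1$, estimate the single point $p_j$ from $S_1$ within $\eta$, accept the estimate, and skip Steps 2 and 3. If $\ell\ge2$, estimate

$$Q=\sum_j\omega_jp_jp_j^T$$

from $S_2$ by a symmetric matrix $\hat Q$, within $\eta^2$ in spectral norm.

*Step 2:* Let $V$ be spanned by the leading $\min(\ell,n)$ eigenvectors of $\hat Q$. Choose a set $\mathcal V$ of at most $C$ unit vectors in $V$ such that, for any $d_1,\ldots,d_\ell\in V$, some $v\in\mathcal V$ satisfies

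$$|d_i^Tv|\ge c|d_i|\quad\text{for all }i. \tag{11}$$

*Step 3:* Using a second batch and the same threshold, estimate $S_1,\ldots,S_q$ within $\eta^\ell$ for each $v\in\mathcal V$. Newton's identities give an estimate $\hat f_v$ of

$$f_v(y)=\prod_j(y-p_j^Tv)^{\omega_j}.$$

Let $Y_v$ consist of the multiples $y$ of $\eta^\ell$ in $[-B-1,B+1]$ with $|\hat f_v(y)|\le C_1\eta^\ell$, where $C_1$ is a large constant. Take an $\eta$-net of the ball of radius $B$ in $V$. Accept a net point $z$ if $\mathrm{dist}(z^Tv,Y_v)\le2\eta$ for every $v\in\mathcal V$.

*Step 4:* Normalize all accepted vectors. Return a maximal subset whose pairwise angles exceed $\varepsilon/2$.

*Lemma 4:* With

$$C\left[(n+\log|U|)\,\varepsilon^{-2\min(\ell,2)}+\log(2|U|)\,\varepsilon^{-2\ell}\right] \tag{12}$$

samples, the following statements hold with probability $0.98$.

1. Every detectable column with $|a_j^Tu|>\theta_2$ for some $u\in U$ is within angle $\varepsilon$ of an output.
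2. Every output is within angle $\varepsilon$ of a nonzero column.
3. There are at most $B^2n$ outputs.

If $n+\log|U|$ in (12) is replaced by $n^2\log(2n|U|)$, the time is at most $C(n|U|\varepsilon^{-\ell})^{O(1)}$, with an absolute exponent.

*Proof:* For Step 1, apply Lemma 3 with $v=u$ and with $v$ in a $1/4$-net of the sphere having at most $9^n$ points. The norm of a linear or quadratic form is at most twice its maximal modulus on this net. Any form that fits the estimates therefore has the required accuracy when $\delta=c\eta^{\min(\ell,2)}$. This gives the first term of (12).

For the efficient version, use coordinate vectors and their normalized pairwise sums in place of the net, and divide $\delta$ by $n$. This estimates the form entry by entry.

Suppose that $\ell\ge2$. Since $Q$ has rank at most $\ell$, every unit vector $w\perp V$ satisfies $w^TQw\le2\eta^2$. Thus each $p_j$ with $\omega_j\ge1$ is within $\sqrt2\,\eta$ of its projection $\bar p_j$ on $V$.

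For small $c$, a random unit vector in $V$ satisfies (11) with constant $2c$ with positive probability. A $c$-net of the sphere of $V$ therefore serves as $\mathcal V$. Step 3 involves at most $C|U|$ pairs, which gives the second term of (12).

We have $|\hat f_v-f_v|\le C\eta^\ell$ on $[-B-1,B+1]$. For large $C_1$, every root of $f_v$ is consequently within $\eta^\ell$ of $Y_v$. Hence the net point nearest to each $\bar p_j$ is accepted.

Conversely, if $y\in Y_v$, then $|f_v(y)|\le C\eta^\ell$. As $f_v$ is monic of degree at most $\ell$, the point $y$ lies within $C\eta$ of a root. If $z$ is accepted, it follows that

$$\min_{j:\,\omega_j\ge1}|(z-\bar p_j)^Tv|\le C\eta\quad\text{for every }v\in\mathcal V.$$

Applying (11) to the vectors $z-\bar p_j$ gives $|z-p_j|\le C\eta$ for some $j$ with $\omega_j\ge1$.

For every $\ell$, (9) and the choice of $\eta$ now give two facts. Each accepted vector is within angle $\varepsilon/4$ of a column of length at least $1/B$. Each column in statement 1 is within angle $\varepsilon/4$ of an accepted vector. Step 4 loses at most $\varepsilon/2$ and keeps at most one vector per such column. By (5), at most $B^2n$ columns have length at least $1/B$.

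The grids in Step 3 have at most $C\eta^{-\ell}$ points, which gives the time bound. ∎

## IV. SAMPLE COMPLEXITY ANALYSIS

*Theorem 1:* Assume Condition A. Let $0<\tau\le1$ and $L=\lfloor1/\tau\rfloor$. There are $c,C,\varepsilon_0>0$, depending only on $F$ and $\tau$, such that for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,

$$N^*(n,\tau,\varepsilon)\le C\left[n\varepsilon^{-2\min(L,2)}+\varepsilon^{-2L}\log n\right]. \tag{13}$$

If $1/\tau$ is not an integer, then also

$$N^*(n,\tau,\varepsilon)\ge c\left[n\varepsilon^{-2\min(L,2)}+\varepsilon^{-2L}\log n\right]. \tag{14}$$

*Proof: Sufficiency:* Choose constants with

$$\frac1{L+1}<\theta_1^2<\theta_2^2<\theta_3^2<\tau.$$

Then $\ell=L$. Apply Lemma 1 with $\delta=c\varepsilon$. For small $\varepsilon_0$, every wanted column has length at least $\theta_3$. Fix $\alpha>0$ with $\theta_3\cos\alpha>\theta_2$.

Let $U_0$ be an angular $\alpha$-net of the sphere, with $\log|U_0|\le Cn$. Each wanted column satisfies $|a_j^Tu|>\theta_2$ for some $u\in U_0$. Apply Lemma 4 to $U_0$ with accuracy $\alpha$. This uses $Cn$ samples and returns a set $U_1$ of at most $(L+1)n$ vectors with the same property.

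Apply Lemma 4 to $U_1$ with accuracy $\varepsilon/2$, or return the empty list if $U_1$ is empty. The result is a $(\tau,\varepsilon)$-extraction, and (12) gives (13). The total failure probability is at most $0.05$.

*Necessity:* Fix $\sigma>0$ with $L+\sigma^2<1/\tau$, and let the noise covariance be $\sigma^2I$. For orthonormal vectors $e,v$, consider a group of $q\le L$ columns

$$a_i=e+\eta\,\xi_iv,\qquad i=1,\ldots,q, \tag{15}$$

where $\xi$ is fixed and $\sum_i\xi_i=0$ if $q\ge2$. As $\eta\to0$, we have $\tau_i\to1/(q+\sigma^2)>\tau$. Direct calculation gives

$$w_i\ \propto\ e+\eta\beta\,\xi_iv+O(\eta^2), \tag{16}$$

where $\beta=1$ for $q=1$, and $\beta=(q+\sigma^2)/\sigma^2$ otherwise. In the models below, $\sigma^2I\preceq\Sigma\preceq CI$, so filter angles and Euclidean angles are comparable. We take $\eta=C_2\varepsilon$, with $C_2$ large.

*1) The term $\varepsilon^{-2L}\log n$.* Let $\xi$ and $\xi'$ list the solutions of $T_L(y)=1/2$ and $T_L(y)=-1/2$, where $T_L$ is the Chebyshev polynomial. These are disjoint sets of $L$ real numbers. Their elementary symmetric functions agree up to order $L-1$, and their sums vanish when $L\ge2$. Let $P$ and $P'$ be the corresponding laws of $x$ in the plane of $e$ and $v$.

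Condition on the unordered source values $\{s_1,\ldots,s_L\}$. The two coordinates are then independent, and $e^Tx$ has the same law under $P$ and $P'$. Under $P$, the variable $v^Tx/\sigma$ is a standard Gaussian variable plus

$$X=\frac\eta\sigma\sum_i\xi_{\pi(i)}s_i,$$

where $\pi$ is a uniform random permutation. Define $X'$ similarly. The $k$th conditional moment of $X$ is a symmetric polynomial of degree $k$ in $\xi$. Hence $X$ and $X'$ have equal moments up to order $L-1$. Both are bounded by $b=C\eta|s|$.

Let $\phi$ be the standard Gaussian density, and let $f,f'$ be the two conditional densities of $v^Tx/\sigma$. If $b\le1$, Taylor's formula gives

$$|f(y)-f'(y)|\le Cb^L(1+|y|)^Le^{|y|}\phi(y),$$

while $f(y)\ge e^{-|y|-1/2}\phi(y)$. Thus

$$\int(\sqrt f-\sqrt{f'})^2\le\int\frac{(f-f')^2}{f}\le Cb^{2L}.$$

For $b>1$, the left side is at most $2\le2b^{2L}$. Squared Hellinger distance is jointly convex, and $E[|s|^{2L}]<\infty$. The affinity $\rho=\int\sqrt{dP\,dP'}$ therefore satisfies

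$$1-\rho\le C\eta^{2L}. \tag{17}$$

Now place one group in each of $h=\lfloor n/2\rfloor$ orthogonal planes, choosing $\xi$ or $\xi'$ independently and with equal probabilities. By (16), a valid extraction determines all $h$ choices. Indeed, it contains a filter near the true alternative in each plane and none near the false one.

The Bayes error in one plane is at least $\rho^{2N}/4$ [19]. The planes are independent, so success with probability $0.9$ requires

$$(1-\rho^{2N}/4)^h\ge0.9.$$

This implies $\rho^{2N}\le1/(2h)$. By (17), $N\ge c\varepsilon^{-2L}\log n$.

*2) The term $n\varepsilon^{-2\min(L,2)}$.* For bounded $n$, this follows from part 1. For large $n$, use one group of size $q=\min(L,2)$, with $\xi=(1)$ or $\xi=(1,-1)$. Let $v$ range over at least $\exp(cn)$ unit vectors orthogonal to $e$, with $|v\pm v'|\ge1/2$ for distinct members. By (16), a valid extraction identifies $v$.

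Denote the law by $P_v$, and let $P_0$ be the law for $\eta=0$. If $q=1$, conditioning on $s_1$ gives $\mathrm{KL}(P_v\|P_0)\le\eta^2/(2\sigma^2)$.

If $q=2$, condition on $\{s_1,s_2\}$. Then $v^Tx/\sigma$ is an equal mixture of unit-variance Gaussians with means $\pm b$, where $b=\eta|s_1-s_2|/\sigma$. Its chi-square divergence from $\phi$ is $\cosh(b^2)-1$. Its Kullback–Leibler divergence is therefore at most $\log\cosh(b^2)\le b^4/2$.

By convexity, $\mathrm{KL}(P_v\|P_0)\le C\eta^{2q}$ in both cases. Fano's inequality [19] gives $0.9\,cn\le CN\eta^{2q}+\log2$. Together with part 1, this proves (14). ∎

*Corollary 1:* Under Condition B, for $n\ge2$ and small $\varepsilon$,

$$N^*(n,\tau,\varepsilon)\le C\left[n\varepsilon^{-4}+\varepsilon^{-24K^2r_0^2/\tau}\log n\right].$$

If $r_0\ge\pi/2$ and $1/\tau$ is not an integer, then (14) also holds.

*Proof:* Repeat the sufficiency argument with $\theta_1^2=\tau/4$, $\theta_2^2=\tau/3$, and $\theta_3^2=\tau/2$. Then $\ell\le12K^2r_0^2/\tau$. For the lower bound, take equiprobable binary sources, for which $M_j(z)=\cosh z$. ∎

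## V. COMPUTATIONAL COMPLEXITY ANALYSIS

The net $U_0$ above has exponential size. This section replaces it by a set of polynomial size under Condition B. Time is counted in real arithmetic, with elementary functions, Gaussian sampling, and standard matrix decompositions available.

Let $y$ satisfy $E[e^{ry}]\le e^{K^2r^2/2}$, and let $\lambda_i$ be the reciprocals of the zeros of its moment generating function. Hadamard's factorization expresses its cumulants as

$$\kappa_k(y)=-(k-1)!\,\pi_k(y),\qquad\pi_k(y)=\sum_i\lambda_i^k,\qquad k\ge3. \tag{18}$$

By (7), at most $3K^2/t^2$ of the $\lambda_i$ have modulus greater than $t$. Integration gives

$$\sum_{|\lambda_i|\le t}|\lambda_i|^k\le\frac{3k}{k-2}K^2t^{k-2}. \tag{19}$$

All $|\lambda_i|$ are at most $2K$, so $|\pi_k(y)|\le3(2K)^k$. Also $|\kappa_4(y)|\le36K^2\max_i|\lambda_i|^2$, which proves the detectability criterion of Section I.

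We use Turán's second main theorem [20, Ch. 5] in the following form. If $z_1,\ldots,z_q\in\mathbb C$ have largest modulus one and $b\ge0$ is an integer, then

$$\max_{b<k\le b+q}\Big|\sum_iz_i^k\Big|\ge\left(\frac q{8\mathrm e(b+q)}\right)^q. \tag{20}$$

*Lemma 5:* Assume Condition B and $\Sigma\preceq I$. There is $\gamma\in(0,1)$, depending only on $K,r_0,\tau$, with the following property. Using $Cn^{O(K^2r_0^2/\tau)}$ samples and operations, one can find, with probability $0.98$, a set $U_0$ of unit vectors such that each detectable column with $|a_j|^2\ge\tau/2$ satisfies $|a_j^Tu|>\gamma$ for some $u\in U_0$.

*Proof:* Set

$$R=r_0\sqrt{2/\tau},\qquad q=\lceil12K^2R^2\rceil,\qquad\eta=\frac1{32KR},\qquad d=\lfloor\eta^{-2}\rfloor.$$

Fix a wanted column, let $e$ be its unit direction, and put $y=e^Tx$. The moment generating function of $y$ has a zero of modulus at most $R$. Thus $\lambda=\max_i|\lambda_i|\ge1/R$.

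At most $q$ of the $\lambda_i$ have modulus greater than $\lambda/2$. Apply (20) to these numbers divided by $\lambda$, padded with zeros, and take $b=20q$. For some $k\in(20q,21q]$, their $k$th power sum has modulus at least $2^{-9q}\lambda^k$. By (19), the other terms contribute at most $3q(\lambda/2)^k$. Hence

$$|\pi_k(y)|\ge(\lambda/2)^k\ge\Delta:=(2R)^{-k}. \tag{21}$$

The tensor $\mathcal T_k=\sum_j\pi_k(s_j)a_j^{\otimes k}$ is $-1/(k-1)!$ times the cumulant tensor of $x$. For $z\in\mathbb C^n$, its contraction is

$$G(z)=\sum_j\pi_k(s_j)(a_j^Tz)^{k-2}a_ja_j^T.$$

Estimate all these tensors, for $20q<k\le21q$, from sample moments. By Chebyshev's inequality, every entry has error at most $Cn^{k/2}/\sqrt N$ with probability $0.99$. With $N=Cn^{63q}$, we thus have $\|\hat G(z)-G(z)\|\le\Delta/8$ whenever $|z|\le3\sqrt n$.

Draw a standard complex Gaussian vector $g$. For each $k$, compute the leading $\min(d,n)$ right singular vectors of $\hat G(g)$. Add their nonzero real and imaginary parts, normalized, to $U_0$.

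To analyze one draw, write $g=te+g'$, where $t=e^Tg$ is independent of $g'$. Put $b_0^2=\log(4n)$. By (5),

$$\sum_j\Pr\{|a_j^Tg'|>b_0\}\le\sum_{a_j\ne0}\exp(-b_0^2/|a_j|^2)\le\exp(-b_0^2)\sum_j|a_j|^2\le\frac14.$$

Hence, with probability at least $1/2$, all $|a_j^Tg'|\le b_0$ and $|g'|^2\le4n$. Independently, $|t|\ge b_0/\eta$ with probability $(4n)^{-1/\eta^2}$. On these events, $h=g'/t$ satisfies $|a_j^Th|\le\eta$ for all $j$, and $|e+h|\le3\sqrt n$.

These events and the law of $g'$ are invariant under multiplication of $g'$ by a root of unity. The polynomial $\omega\mapsto e^TG(e+\omega h)e$ has degree less than $k$, so its average over the $k$th roots of unity equals $\pi_k(y)$. By (21), with conditional probability at least $1/k$ we also have

$$|e^TG(e+h)e|\ge\Delta.$$

At most $d$ indices satisfy $|a_j^Te|>\eta$. By (5), the remaining part of $G(e+h)$ has norm at most

$$3(2K)^k(2\eta)^{k-2}\le64q\,4^{-k}\Delta\le\Delta/8.$$

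Therefore $\hat G=\hat G(e+h)$ is within $\Delta/4$ of a matrix of rank at most $d$. Moreover $|\hat Ge|\ge7\Delta/8$ and $\|\hat G\|\le C$. If $\Pi$ projects on the selected singular vectors, then

$$7\Delta/8\le|\hat Ge|\le C|\Pi e|+\Delta/4.$$

Thus $|\Pi e|\ge c$. Since $\hat G(g)=t^{k-2}\hat G(e+h)$, one of the vectors added to $U_0$ has inner product of modulus at least $c$ with $e$.

A draw succeeds for this column with probability at least $cn^{-1/\eta^2}$, where $1/\eta^2=2048K^2r_0^2/\tau$. There are at most $2n/\tau$ wanted columns. Hence $Cn^{1/\eta^2}\log(2n)$ draws cover all of them with probability $0.99$. ∎

*Theorem 2:* Assume Condition B, and let $n\ge2$ and $\varepsilon$ be small. A $(\tau,\varepsilon)$-extraction can be computed with probability $0.9$ using at most

$$C(n/\varepsilon)^{c_1/\tau}$$

samples and operations. Here $c_1$ is an absolute multiple of $K^2r_0^2$, and $C$ depends only on $K,r_0,\tau$. If the sources also have a known common law that is detectable under Condition B, the sample size can be reduced to

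$$C\left[n^{c_1/\tau}+n^2\varepsilon^{-2\min(L,2)}\log n+\varepsilon^{-2L}\log n\right]. \tag{22}$$

*Proof:* Use the efficient versions of Lemmas 1 and 4. After whitening, obtain $U_0$ from Lemma 5. Apply Lemma 4 with thresholds $\gamma/2$ and $\gamma$, and with the constant accuracy $\alpha$ from the sufficiency argument in Section IV. Since this accuracy is fixed, the large value of $\ell$ affects only $C$. The result is a set $U_1$ of at most $Cn$ vectors, containing one within angle $\alpha$ of each wanted column.

Finish with the last application of Lemma 4 in the proof of Corollary 1 or, for a known common law, in the proof of Theorem 1. Adding the costs proves both bounds. ∎

For nonintegral $1/\tau$, the bound (22) attains the optimal exponent of $\varepsilon$ in polynomial time. If also $L\ge3$, it matches (14) up to a constant once $\varepsilon$ is below a fixed negative power of $n$.

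By Corollary 1, a sample size linear in $n$ is statistically sufficient. The next result shows that the higher power of $n$ is nevertheless needed by a broad class of algorithms. A *statistical query* of tolerance $\delta$ asks for $E[f(x)]$, where $|f|\le1$, and receives any answer within $\delta$. For prewhitened data, the algorithm of Theorem 2 uses only expectations of functions with bounded second moments. After truncation, it can be run with such queries, with number and inverse tolerance at most $C(n/\varepsilon)^{O(1/\tau)}$.

*Theorem 3:* Let $\tau\le1/160000$, and let $k$ be the largest even integer not exceeding $1/(40000\tau)$. Let $n>2k$ and $\Lambda=(n/(2k))^{k/8}$. Consider an algorithm that makes at most $\Lambda$ queries of tolerance $1/\Lambda$. There are a mixture satisfying Condition B with $K=r_0=2$ and $\Sigma=I$, and admissible answers, for which it returns a $(\tau,\pi/4)$-extraction with probability at most $1/\Lambda+2/n$.

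*Proof:* We construct an interfering source that cancels the low-order cumulants of a binary source. Put $\vartheta=\sqrt\tau$, so that $200\vartheta\sqrt k\le1$ and $k\ge4$. Write

$$\frac1{\cosh(\vartheta z)}=\sum_l b_lz^l.$$

The odd coefficients vanish, $b_2=-\tau/2$, and $|b_l|\le\vartheta^l$. With $H_l$ the monic Hermite polynomials for $\phi$, define

$$f_0(y)=\phi(y)\Big[1+\sum_{2\le l<k}b_lH_l(y)+(16\vartheta)^kH_k(y)\Big]. \tag{23}$$

We have $|H_l(y)|\le(|y|+\sqrt l)^l$, and all zeros of $H_k$ lie in $[-2\sqrt k,2\sqrt k]$. For $|y|\le4\sqrt k$, the terms after the leading $1$ in (23) have total modulus at most $\sum_{l\ge2}40^{-l}+0.4^k<1$. For $|y|>4\sqrt k$, the last term is at least $(8\vartheta|y|)^k$, while the middle sum has modulus at most

$$\sum_{2\le l<k}(2\vartheta|y|)^l\le\frac1{12}\max\{1,(8\vartheta|y|)^k\}.$$

Hence $f_0$ is a probability density. Its moment generating function is $\exp(z^2/2)J(z)$, where

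$$J(z)=1+\sum_{2\le l<k}b_lz^l+(16\vartheta z)^k.$$

Its mean is zero and its variance is $1-\tau$. The coefficient of $z^{2i}$ in $J$ has modulus at most $144^{-i}/i!$. Thus the standardized law satisfies the tail bound of Condition B with $K=2$.

Let $Y$ have density $f_0$, and let $s_1=\pm1$ be independent and equiprobable. The variable $y=\vartheta s_1+Y$ has moment generating function

$$\exp(z^2/2)J(z)\cosh(\vartheta z)=\exp(z^2/2)\Big(1+\sum_{l\ge k}d_lz^l\Big).$$

The $|d_l|$ are bounded by the coefficients of $\exp(z^2/100)$, so $\sum_ld_l^2\,l!\le1$. The density of $y$ is therefore $\phi\,(1+\sum_{l\ge k}d_lH_l)$.

For a unit vector $e$, let $x=ye+\nu$, with noise covariance $I-ee^T$. This is a mixture of two sources with parallel columns, and it has $\Sigma=I$ and $\tau_1=\tau$. A valid list is nonempty, and all its entries lie within angle $\pi/4$ of $e$.

Write the density of $x$ relative to the standard Gaussian law as $1+D_e$. In the Gaussian inner product,

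$$|\langle D_e,D_{e'}\rangle|=\Big|\sum_{l\ge k}d_l^2\,l!\,(e^Te')^l\Big|\le|e^Te'|^k.$$

Let $e,e'$ be independent and uniform on the sphere. For any query $f$, the Cauchy–Schwarz inequality in the tensor product space gives

$$E\langle f,D_e\rangle^2\le\big(E\langle D_e,D_{e'}\rangle^2\big)^{1/2}\le(2k/n)^{k/2}=\Lambda^{-4}.$$

The Gaussian expectation of $f$ is thus an admissible answer, except with probability $\Lambda^{-2}$ over $e$. Give this answer whenever it is admissible.

With probability at least $1-1/\Lambda$, the run then coincides with a run on Gaussian answers, whose output is independent of $e$. The first filter of that output is within angle $\pi/4$ of $e$ with probability at most $2/n$. Averaging over $e$ proves the theorem. ∎

## VI. EXAMPLES

*Example 1:* Let the sources be equiprobable binary signals. The zeros of $\cosh z$ are the odd multiples of $i\pi/2$, and (10) becomes

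$$\mathbf 1\{y>1\}=\frac12\sum_{l\text{ odd}}\mu(l)\,Z\Big(\frac{\pi y}{2l}\Big),$$

where $\mu$ is the Möbius function. For thresholds above $1/3$, one circle suffices. Theorem 1 gives the following sample sizes.

| Range of $\tau$ | Required SINR | Order of $N^*$ |
|---|---|---|
| $(1/2,1)$ | above 0 dB | $n\varepsilon^{-2}$ |
| $(1/3,1/2)$ | −3.01 to 0 dB | $n\varepsilon^{-4}$ |
| $(1/4,1/3)$ | −4.77 to −3.01 dB | $n\varepsilon^{-4}+\varepsilon^{-6}\log n$ |
| $(1/5,1/4)$ | −6.02 to −4.77 dB | $n\varepsilon^{-4}+\varepsilon^{-8}\log n$ |

*Example 2:* Moments up to a fixed order $k$ cannot replace (8), even when $\tau<1$ is close to one. Take $n=2$, no noise, and a unit column $a_1$. Choose points $b_2,\ldots,b_m$ such that no nonconstant polynomial of degree at most $k$ has zero gradient at all of them. A large grid has this property. For every $t>0$, the map

$$(a_2,\ldots,a_m)\mapsto\Big(\sum_{j\ge2}a_j^{\otimes i}\Big)_{2\le i\le k}$$

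into symmetric tensors then has a surjective derivative at $a_j=tb_j$. Also $\tau_1\to1$ as $t\to0$.

By the implicit function theorem, a slight rotation of $a_1$ can be offset by the other columns, leaving all moments of $x$ up to order $k$ unchanged. The rotated column can be chosen parallel to no original column. For small $\varepsilon$, no list is valid for both mixtures. Thus a cost function built from polynomial nonlinearities of fixed degree cannot solve the extraction problem for all mixtures, even with unlimited data.

## VII. CONCLUDING REMARKS

The rank condition for exact extraction is the case $\tau=1$ of a quantitative extractability condition. For a known common law satisfying Condition A and nonintegral $1/\tau$, the required level $\tau$ determines the order of the sample complexity in both $n$ and $\varepsilon$. The integer $\lfloor1/\tau\rfloor$ is the largest number of sources at that level that can share a direction. The contour identity removes all weaker sources, and the lower bound shows that the remaining difficulty cannot be avoided.

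The results have several limits. For unknown and different sub-Gaussian laws, the exponents are determined only up to constant factors. The lower bounds use Gaussian noise, and the computational one concerns statistical queries. The constants are large, so the algorithm establishes attainable rates and is not offered as a practical learning rule. It remains open whether, for a known common law, the exponent of $n$ in the running time can be made independent of $\tau$ at the optimal rate in $\varepsilon$.
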